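\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{THEOREM}[section]
\newtheorem{corol}[theorem]{COROLLARY}
\newtheorem{lemma}[theorem]{LEMMA}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{DEFINITION}

\newcommand{\ints}{\mathbb Z}
\newcommand{\nats}{\mathbb N}
\newcommand{\rats}{\mathbb Q}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\lrf}{\textit{LRF}}
\newcommand{\linrfq}{\textsc{LinRF}$^{\rho}(\rats)$}
\newcommand{\linrfz}{\textsc{LinRF}$^{\rho}(\ints)$}
\newcommand{\Sol}{\mathrm{Sol}}

\title{Linear Ranking Functions for Affine Lasso Programs:\\
Decidable for Linear Orbits, $\Sigma^0_2$-Complete for Quadratic Orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben-Amram proved that the existence of a linear ranking function for a linear-constraint loop with partially-specified input is EXPSPACE-hard over the integers and PSPACE-hard over the rationals, and asked about the case of affine updates. For general rational linear-constraint loops with polyhedral preconditions, Zhao, Zhao and Gan recently proved $\Sigma^0_2$-completeness. We show that the problem is $\Sigma^0_2$-complete, over both the integers and the rationals, already for \emph{one fixed loop with a deterministic affine update}. Only one number in its partially-specified input varies. The loop terminates from every state, and after its first step every variable is a polynomial of degree at most two in the number of iterations. This degree is optimal: for affine loops whose orbits are eventually polynomial of degree at most one, we prove that the problem is decidable over both domains, for arbitrary polyhedral preconditions.
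\end{abstract}

\section{Introduction}

\begin{figure}[t]
\centering
\begin{tabular}{l@{\hspace{2.5cm}}l}
$Y\ge1$; & $Y=1$;\\
$\mathit{while}\ X\ge0\ \mathit{do}$ & $\mathit{while}\ X\ge0\ \mathit{do}$\\
\qquad $X'=X-Y,\ \ Y'=Y$ & \qquad $X'=X-Y,\ \ Y'=Y+1$\\[1ex]
\multicolumn{1}{c@{\hspace{2.5cm}}}{(a)} & \multicolumn{1}{c}{(b)}
\end{tabular}
\caption{Affine loops of degree one (a) and two (b). Both have the ranking function $X$, and in both this depends on the precondition.}
\label{fig:example}
\end{figure}

A lasso program consists of a precondition and a simple loop, both given by linear constraints (Figure~\ref{fig:example}). The most basic termination argument for it is a linear ranking function: an affine function of the variables which, on every reachable transition, is non-negative and drops by at least one. This paper studies how simple a loop must be for the existence of such a function to be decidable.

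Without a precondition, the problem is solvable in polynomial time over the rationals~\cite{PR04} and is coNP-complete over the integers~\cite{BG14}. Ben-Amram~\cite{BA14} showed that a precondition which only fixes the values of some variables makes it PSPACE-hard over the rationals and EXPSPACE-hard over the integers. His reduction from reachability in vector addition systems now gives Ackermann-hardness over the integers~\cite{CO21,Leroux21}. Recently, Zhao, Zhao and Gan~\cite[Theorem~56]{ZZG26} proved that the problem for rational linear-constraint loops with a polyhedral precondition is $\Sigma^0_2$-complete, answering Open Problem~3 of the survey~\cite{BGOW26}.

In these statements, the loop body may be any polyhedral relation between the old and the new state. Ben-Amram also asked what happens when the body is an ordinary assignment $\vec x'=U\vec x+\vec u$. Such a loop has no means of choosing an instruction to execute. Its orbit has a closed form, and the guard only determines where the orbit is cut off.

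We answer this question, and find the exact degree of the closed form at which decidability is lost. Say that an affine loop has \emph{degree at most $d$} if, after a fixed number of steps, all its variables are polynomials of degree at most $d$ in the number of iterations. Our two results hold over both the integers and the rationals.

First, the problem is $\Sigma^0_2$-complete for affine loops of degree two (Theorem~\ref{thm:two}). Thus it is as hard for these loops as for arbitrary linear-constraint loops. Hardness holds for a single loop, which terminates from every state. Its precondition sets one variable to a number $e$, sets some others to zero, and leaves the rest free. In particular, the number of variables is fixed, although it is very large.

Secondly, the problem is decidable for affine loops of degree at most one, with any polyhedral precondition (Theorem~\ref{thm:one}).

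A lemma used for the second result also decides \emph{termination}, with a precondition, for affine loops of every finite degree. So for loops of degree two, termination is decidable, while the existence of a linear ranking function cannot be decided even with an oracle for reachability. For this class, that settles the questions in~\cite{BA14} on how the three problems compare.

\section{Preliminaries}
\label{sec:prelim}

We recall the setting of~\cite{BA14}, define the degree of a loop, and state the facts we need from computability theory. The set $\nats$ includes zero.

\subsection{Loop representation}

A \emph{linear-constraint loop with a precondition} is a program
\[
C\vec x\le\vec c;\quad \mathit{while}\ (B\vec x\le\vec b)\ \mathit{do}\ A\begin{pmatrix}\vec x\\ \vec x'\end{pmatrix}\le\vec a
\]
with integer matrices and vectors. Its \emph{states} are the integer vectors or the rational vectors, according to the domain over which it is interpreted. A state is \emph{initial} if it satisfies the precondition $C\vec x\le\vec c$. A \emph{transition} is a pair of states $(\vec x,\vec x')$ that satisfies the guard $B\vec x\le\vec b$ and the update constraint. A \emph{computation} is a sequence of consecutive transitions from an initial state, and the transitions that occur in computations are \emph{reachable}. The precondition is a \emph{partially-specified input} if it assigns constants to some of the variables and says nothing about the others.

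The loop is \emph{affine} if its update is $\vec x'=U\vec x+\vec u$, with rational $U$ and $\vec u$. An \emph{orbit} is a sequence $\vec x_0,\vec x_1,\dots$ obtained by iterating this map from any vector, ignoring the guard and the precondition.

\begin{definition}
An affine loop has \emph{degree at most $d$} if there is $\sigma\in\nats$ such that, in every orbit, each coordinate of $\vec x_t$ is given for $t\ge\sigma$ by a polynomial in $t$ of degree at most $d$.
\end{definition}

Equivalently, the matrix $\hat U=\bigl(\begin{smallmatrix}U&\vec u\\0&1\end{smallmatrix}\bigr)$ satisfies $\hat U^\sigma(\hat U-I)^{d+1}=0$. If some $\sigma$ works, then so does the order of $\hat U$ as a square matrix, so the condition is easy to check.

\subsection{Ranking functions}

\begin{definition}
An affine function $\rho$ with rational coefficients is a \emph{linear ranking function} (\lrf) for a loop if every reachable transition $(\vec x,\vec x')$ satisfies
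\begin{align}
\rho(\vec x)&\ge0, \label{eq:lrf1}\\
\rho(\vec x)-\rho(\vec x')&\ge1. \label{eq:lrf2}
\end{align}
The problems \linrfz\ and \linrfq\ ask whether a given loop has an \lrf, over the integers and over the rationals respectively.
\end{definition}

A problem belongs to $\Sigma^0_2$ if it can be written as $\exists i\,\forall j$ followed by a decidable predicate. Both of our problems belong to this class. Indeed, given $\rho$ and $j$, linear or integer programming decides whether some computation of length $j$ violates \eqref{eq:lrf1} or \eqref{eq:lrf2}. For the same reason, the \emph{verification problem}, in which $\rho$ is part of the input, belongs to the class $\Pi^0_1$ of complements of recursively enumerable sets. Completeness refers to computable many-one reductions.

\subsection{Diophantine sets}

Let $W_0,W_1,\dots$ be the standard enumeration of the recursively enumerable subsets of $\nats$. The set $\{e\mid W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete~\cite{Soare87}. By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat93}, every recursively enumerable relation is Diophantine. We can therefore fix one polynomial $P$ with integer coefficients such that, for all $e,w\in\nats$,
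\begin{equation}\label{eq:dprm}
w\in W_e\iff \exists c_2,\dots,c_k\in\nats:\ P(e,w,c_2,\dots,c_k)=0 .
\end{equation}

\section{Loops of Degree Two with Preconditions}
\label{sec:two}

This section proves the following theorem.

\begin{theorem}\label{thm:two}
There is an affine loop $\mathcal L$ of degree two, with integer coefficients, which terminates from every state and has the following property. For $e\in\nats$, let $\mathcal I_e$ be the partially-specified input that sets one designated variable to $e$ and a fixed set of other variables to zero. Then, both over the integers and over the rationals, $\mathcal L$ with precondition $\mathcal I_e$ has an \lrf\ if and only if $W_e$ is finite.

Consequently, \linrfz\ and \linrfq\ are $\Sigma^0_2$-complete even when restricted to these instances.
\end{theorem}

The number $n$ of iterations will encode a candidate solution of \eqref{eq:dprm}. The unspecified inputs hold a guess of all the values needed to decode $n$ and to evaluate $P$, and the guard checks this guess. If the candidate proves that $w\in W_e$, a decreasing variable $Y$ is allowed to sink to $-wS$, where $S$ is a variable that never changes. So $Y$ plus a multiple of $S$ is an \lrf\ when $W_e$ is finite. We then show that no affine function is an \lrf\ when $W_e$ is infinite.

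\subsection{Arithmetic on the number of iterations}

A \emph{gadget} has finitely many unknowns, among them an \emph{input} $x$ and a different unknown $y$, its \emph{output}. It also has two finite lists of expressions $\ell(t)$, each a homogeneous linear form in the unknowns with coefficients in $\ints[t]$. The \emph{running} expressions have degree at most two in $t$, and the \emph{final} expressions have degree at most one.

For $n\in\nats$ and $z\ge0$, an \emph{$(n,z)$-solution} is an assignment of rationals to the unknowns such that
\[
\ell(t)\ge0\quad\text{for all running $\ell$ and $t=0,\dots,n$},\qquad
|\ell(n)|\le z\quad\text{for all final $\ell$}.
\]

\begin{definition}
A function $f:\nats\to\ints$ is \emph{realizable} if there are a gadget and a polynomial $p$ such that, for every $n\in\nats$, we have $p(n)\ge\max(1,|f(n)|)$ and:
\begin{itemize}
\item[(G1)] for every $\xi\in\nats$ there is an integer $(n,0)$-solution with $x=\xi$;
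\item[(G2)] for every $z\ge0$, every $(n,z)$-solution satisfies $|y-f(n)x|\le p(n)z$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:poly}
The functions $1$ and $n$ are realizable. So is every polynomial, with integer coefficients, in non-negative realizable functions.
\end{lemma}

\begin{proof}
For $1$ and $n$, use the single final expression $y-x$ or $y-tx$, respectively. Now let $f_1,f_2$ be realized by gadgets with disjoint unknowns, outputs $y_1,y_2$ and polynomials $p_1,p_2$.

To realize $\alpha f_1+\beta f_2$, where $\alpha,\beta\in\ints$, identify the two inputs, and add a new output $y$ with the final expression $y-\alpha y_1-\beta y_2$. The polynomial $1+|\alpha|p_1+|\beta|p_2$ is suitable.

To realize $f_1f_2$, where $f_1\ge0$, identify $y_1$ with the input of the second gadget and take $y_2$ as the output. Property (G1) holds because $f_1(n)\xi\in\nats$. Property (G2) follows from
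\[
|y_2-f_1f_2x|\le|y_2-f_2y_1|+|f_2|\,|y_1-f_1x|\le(p_2+p_1p_2)z .
\]
Products give all monomials, and linear combinations then give all polynomials.
\end{proof}

The next lemma is the key step. It exploits the fact that the running expressions are tested only at integer values of $t$.

\begin{lemma}\label{lem:sqrt}
If $f$ is realizable and $0\le f(n)\le n$ for all $n$, then $\lfloor\sqrt f\rfloor$ is realizable.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:poly}, $F=2f+1$ is realizable, say with the polynomial $p$. Take two disjoint copies of its gadget, one with input $x$ and output $\hat x$, the other with input $b$ and output $\hat b$. Add unknowns $y$ and $c$, and put
\[
D(t)=t^2x-tb+c,\qquad G(t)=\hat b+2t(t+1)b-(2t+1)(\hat x+2c).
\]
Add the running expressions $D(t)$, $D(t+1)$ and $G(t)$, and the final expression $b-x-2y$. The new gadget has input $x$ and output $y$.

Fix $n$, write $F$ and $p$ for $F(n)$ and $p(n)$, and let $m=\lfloor\sqrt{f(n)}\rfloor$. Then $0\le m\le n$, and both of the integers
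\[
\alpha=2(m+1)^2-F,\qquad \beta=F-2m^2
\]
are at least $1$.

For (G1), given $x\in\nats$, set $y=mx$, $b=(2m+1)x$ and $c=m(m+1)x$. Complete the two copies to integer $(n,0)$-solutions, so that $\hat x=Fx$ and $\hat b=Fb$. The new final expression vanishes, and
\[
D(t)=x(t-m)(t-m-1),\qquad G(t)=2x(t-m)\bigl((2m+1)t+m+1-F\bigr).
\]
Clearly $D$ is non-negative at all integers. The last factor of $G$ increases with $t$, and it equals $-\beta$ at $t=m-1$ and $\alpha$ at $t=m+1$. Hence $G$ is also non-negative at all integers.

For (G2), consider an $(n,z)$-solution. From the identities
\[
\alpha+\beta=2(2m+1),\quad \alpha m+\beta(m+1)=F+2m(m+1),\quad \alpha m^2+\beta(m+1)^2=(2m+1)F
\]
we obtain
\[
\alpha D(m)+\beta D(m+1)+G(m)=(\hat b-Fb)-(2m+1)(\hat x-Fx)\le(2n+2)pz .
\]
Since $m\le n$, the numbers $D(m)$, $D(m+1)$ and $G(m)$ are non-negative. So $D(m)$ and $D(m+1)$ both lie between $0$ and $(2n+2)pz$. Finally,
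\[
2(y-mx)=D(m)-D(m+1)-(b-x-2y),
\]
which gives $|y-mx|\le((n+1)p+1)z$. The polynomial $(n+1)p+1$ is also at least $\max(1,m)$.
\end{proof}

\subsection{Testing a Diophantine equation}

We decode a number into a tuple by repeatedly taking its excess over a square. For $0\le j\le k$, define
\[
r_0(n)=n,\qquad r_{j+1}(n)=\bigl\lfloor\sqrt{r_j(n)}\bigr\rfloor,\qquad a_j(n)=r_j(n)-r_{j+1}(n)^2\ \ge 0 .
\]
Every tuple $(c_0,\dots,c_k)\in\nats^{k+1}$ equals $(a_0(n),\dots,a_k(n))$ for some $n$. To see this, choose an integer $r_{k+1}\ge\max_jc_j$, put $r_j=r_{j+1}^2+c_j$ for $j=k,\dots,0$, and take $n=r_0$. Since $c_j\le r_{j+1}$, the integer part of $\sqrt{r_j}$ is indeed $r_{j+1}$.

Let $\psi(n)=P(a_0(n),\dots,a_k(n))$, and call $n$ \emph{$e$-good} if $a_0(n)=e$ and $\psi(n)=0$. By \eqref{eq:dprm},
\begin{equation}\label{eq:good}
W_e=\{a_1(n)\mid n\text{ is $e$-good}\}.
\end{equation}

By Lemmas~\ref{lem:poly} and~\ref{lem:sqrt}, all the $r_j$ are realizable, and hence so are $a_0$, $a_1$ and $\psi$. Fix gadgets for these three functions that share their input $x$ and no other unknown. Call their outputs $y_0$, $y_1$ and $y_2$, respectively. Let $p$ be a polynomial that serves all three, and fix an integer $\kappa\ge1$ such that
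\[
(n+2)^\kappa\ge5(n+1)^2p(n)^2\qquad\text{for all }n\in\nats .
\]

The \emph{parameters} of our test are the unknowns of these gadgets, together with new unknowns $E$, $S$ and $\zeta_j,\eta_j$ for $0\le j\le\kappa$. Write $z_j(t)=\zeta_j-t\eta_j$. To the final expressions of the gadgets we add
\[
x-1,\qquad y_0-E,\qquad y_2 .
\]
The \emph{conditions at time $t$} are
\begin{align}
&\ell(t)\ge0 &&\text{for every running expression $\ell$},\label{eq:c1}\\
&{-z_0(t)}\le\ell(t)\le z_0(t) &&\text{for every final expression $\ell$},\label{eq:c2}\\
&z_{j+1}(t)\ge(t+2)z_j(t) &&\text{for }0\le j<\kappa,\label{eq:c3}\\
&S\ge(t+1)^2x.\label{eq:c4}
\end{align}
An assignment to the parameters \emph{survives until $n$} if it satisfies these conditions at the times $0,\dots,n$. Its \emph{score} at time $t$ is
\[
h(t)=(t+1)^2y_1-z_\kappa(t).
\]
Thus $z_0$ bounds the error in the final expressions, \eqref{eq:c3} magnifies this error, and the score is charged for it. The conditions and the score all have degree at most two in $t$.

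\begin{lemma}\label{lem:test}
Let $e,n\in\nats$, and consider assignments with $E=e$.
\begin{enumerate}
\item[(a)] Every rational assignment that survives until $n$ has $h(n)\le a_1(n)S$. If $n$ is not $e$-good, it also has $h(n)\le0$.
\item[(b)] If $n$ is $e$-good, some integer assignment survives until $n$ and has $S=(n+1)^2$ and $h(n)=a_1(n)(n+1)^2$.
\item[(c)] Some integer assignment with $S=0$ survives until $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We omit the argument $n$ of $p$, $a_0$, $a_1$ and $\psi$. Let $z=z_0(n)$. By \eqref{eq:c1} and \eqref{eq:c2}, $z\ge0$ and we have an $(n,z)$-solution of each gadget. By \eqref{eq:c3},
\[
z_\kappa(n)\ge5(n+1)^2p^2z .
\]
Property (G2) gives $y_1\le a_1x+pz$. Together with \eqref{eq:c4}, this yields $h(n)\le a_1S$.

Since $|x-1|\le z$, property (G2) also shows that each of $|y_0-a_0|$, $|y_1-a_1|$ and $|y_2-\psi|$ is at most $2pz$. Moreover, $|y_0-e|\le z$ and $|y_2|\le z$. So the integers $|a_0-e|$ and $|\psi|$ are at most $3pz$. If $n$ is not $e$-good, one of them is non-zero, and therefore $3pz\ge1$. Then $y_1\le p+2pz\le5p^2z$, and $h(n)\le0$.

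(b) By (G1), the gadgets have integer $(n,0)$-solutions with $x=1$. These have $y_0=e$, $y_1=a_1(n)$ and $y_2=0$. So every final expression vanishes at $t=n$. Having degree at most one, it is an integer multiple of $n-t$. Let $q\in\nats$ bound the absolute values of these multipliers, and take $z_j(t)=q(n+2)^j(n-t)$ and $S=(n+1)^2$. All conditions hold for $t\le n$, and $z_\kappa(n)=0$.

(c) Set $S$ and all unknowns of the gadgets to zero, and let $z_j(t)$ be the constant $(e+1)(n+2)^j$.
\end{proof}

\subsection{Application to the LRF problem}

We now build the loop. Write the conditions \eqref{eq:c1}--\eqref{eq:c4} as $g_1(t)\ge0,\dots,g_s(t)\ge0$. For each parameter $v$ we introduce three variables $v^{[0]},v^{[1]},v^{[2]}$. Let $\tilde g_i$ and $\tilde h$ be the result of replacing each monomial $t^jv$ by $v^{[j]}$ in $g_i(t)$ and $h(t)$. These are affine functions with integer coefficients. They do not involve $t$, because the only term without a parameter is the constant in $x-1$.

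The loop $\mathcal L$ has the further variables $B_1,\dots,B_s,H,Y,Q,R$, and reads
\[
\begin{array}{l}
\mathit{while}\ \ B_1\ge0\wedge\dots\wedge B_s\ge0\ \wedge\ S^{[0]}\ge0\ \wedge\ Q\ge1\ \wedge\ Y+H\ge0\ \ \mathit{do}\\[1ex]
\qquad (v^{[0]})'=v^{[0]},\quad (v^{[1]})'=v^{[1]}+v^{[0]},\quad (v^{[2]})'=v^{[2]}+2v^{[1]}+v^{[0]}\quad\text{for each }v,\\[.5ex]
\qquad B_i'=\tilde g_i\quad(1\le i\le s),\qquad H'=\tilde h,\\[.5ex]
\qquad Y'=Y-Q,\qquad Q'=R,\qquad R'=R-1 .
\end{array}
\]
The precondition $\mathcal I_e$ sets $E^{[0]}=e$, and sets $H$, all $B_i$, all $v^{[1]}$ and all $v^{[2]}$ to zero.

Denote by $Y_t,Q_t,R_t,H_t$ the values of $Y,Q,R,H$ after $t$ steps. In every orbit, $Q_t=R_0-t+1$ for $t\ge1$, so $\mathcal L$ terminates from every state. In every orbit, $R$ and the $v^{[j]}$ are polynomials in $t$ of degree at most two. It follows that the same holds for the $B_i$, $H$, $Q$ and $Y$ when $t\ge1$. So $\mathcal L$ has degree two.

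An initial state amounts to an assignment to the parameters with $E=e$, held in the variables $v^{[0]}$, and arbitrary values $Y_0,Q_0,R_0$. In its orbit, $v^{[j]}$ has the value $t^jv$ after $t$ steps. Hence
\begin{equation}\label{eq:delay}
B_i=g_i(t)\quad\text{and}\quad H=h(t)\qquad\text{in the state }\vec x_{t+1}.
\end{equation}
The guard thus checks each condition one step late. On the first transition, the parameters other than $E$ and $S$ are unrestricted, and this is what will prevent a ranking function from using their size.

\begin{lemma}\label{lem:yes}
If $w\in\nats$ and $W_e\subseteq\{0,\dots,w\}$, then $Y+wS^{[0]}$ is an \lrf\ for $\mathcal L$ with precondition $\mathcal I_e$ over the rationals, and hence also over the integers.
\end{lemma}

\begin{proof}
In every transition, the function decreases by $Q\ge1$. Consider a reachable transition with source $\vec x_t$. The guard gives $S\ge0$. If $t=0$, then $H_t=0\le wS$. If $t\ge1$, then by \eqref{eq:delay} the parameters survive until $t-1$. Lemma~\ref{lem:test}(a) and \eqref{eq:good} then give $H_t=h(t-1)\le wS$. In both cases, $Y_t+wS\ge Y_t+H_t\ge0$.
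\end{proof}

\begin{lemma}\label{lem:no}
If $\mathcal L$ with precondition $\mathcal I_e$ has an \lrf\ over the integers, then $W_e$ is finite.
\end{lemma}

\begin{proof}
Write the \lrf\ as $\rho=\lambda Y+\lambda_QQ+\lambda_RR+\gamma$, where $\gamma$ is an affine function of the remaining variables. Let $\gamma_t$ be the value of $\gamma$ after $t$ steps. Both $\gamma_t$ and $H_t$ depend only on the parameters, and not on $Y_0,Q_0,R_0$.

We first examine the first transition. An initial state satisfies the guard exactly when $S\ge0$, $Q_0\ge1$ and $Y_0\ge0$. By \eqref{eq:lrf1}, it follows that $\lambda\ge0$, that $\lambda_R=0$, and that the coefficient of $v^{[0]}$ is zero for every parameter $v$ other than $E$ and $S$. The decrease of $\rho$ on the first transition is then
\[
\lambda Q_0+\lambda_Q(Q_0-R_0)+\gamma_0-\gamma_1 .
\]
Since $R_0$ is arbitrary, \eqref{eq:lrf2} forces $\lambda_Q=0$. Thus
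\[
\rho=\lambda Y+\gamma,\qquad \gamma_0=\mu_0+\mu S,
\]
where the constants $\mu_0$ and $\mu$ depend only on $\rho$ and $e$.

Now fix $n$, and an integer assignment with $E=e$ and $S\ge0$ that survives until $n$. We extend it to an initial state in two ways. In both, the tests on the $B_i$ and on $S^{[0]}$ succeed in $\vec x_0,\dots,\vec x_{n+1}$.

\emph{A slow descent.} Take $Q_0=1$ and $R_0=n+1$, so that $Q_t=n+2-t\ge1$ for $1\le t\le n+1$. Take $Y_0$ so large that the whole guard holds in $\vec x_0,\dots,\vec x_{n+1}$. We have $Y_0-Y_{n+1}=(n+1)(n+2)/2\le(n+1)^2$. Summing \eqref{eq:lrf2} over the first $n+1$ transitions gives
\[
\gamma_{n+1}+n+1\le\gamma_0+\lambda(n+1)^2 .
\]

\emph{A fast descent.} Choose an integer $T\ge1$ with $T\ge H_{n+1}-H_t$ for all $t\le n$. Take $Q_0=T$ and $R_0=T+n$, so that $Q_t\ge T$ for $t\le n+1$. Choose $Y_0$ so that $Y_{n+1}=-H_{n+1}=-h(n)$. For $t\le n$ we have $Y_t\ge Y_{n+1}+T\ge-H_t$. So the guard holds in $\vec x_0,\dots,\vec x_{n+1}$, and \eqref{eq:lrf1}, applied to the transition from $\vec x_{n+1}$, gives
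\[
\lambda h(n)\le\gamma_{n+1}.
\]

The value $\gamma_{n+1}$ is the same in the two computations. Therefore
\begin{equation}\label{eq:key}
\lambda h(n)+n+1\le\mu_0+\mu S+\lambda(n+1)^2 .
\end{equation}
If $\lambda$ were zero, the assignments of Lemma~\ref{lem:test}(c) would give $n+1\le\mu_0$ for every $n$. Hence $\lambda>0$. For an $e$-good $n$, substitute the assignment of Lemma~\ref{lem:test}(b) into \eqref{eq:key} and divide by $\lambda(n+1)^2$. We obtain
\[
a_1(n)\le1+(|\mu_0|+|\mu|)/\lambda .
\]
By \eqref{eq:good}, $W_e$ is finite.
\end{proof}

An \lrf\ over the rationals is also one over the integers. So Lemmas~\ref{lem:yes} and~\ref{lem:no} give the claimed equivalence over both domains. Together with the facts in Section~\ref{sec:prelim}, this proves Theorem~\ref{thm:two}. The same loop also classifies the verification problem.

\begin{corol}
Over either domain, it is $\Pi^0_1$-complete to decide, given $e$, whether $Y$ is an \lrf\ for $\mathcal L$ with precondition $\mathcal I_e$.
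\end{corol}

\begin{proof}
If $W_e\subseteq\{0\}$, then $Y$ is an \lrf\ by Lemma~\ref{lem:yes}. Otherwise, some $e$-good $n$ has $a_1(n)\ge1$. The fast descent for the assignment of Lemma~\ref{lem:test}(b) then reaches a transition whose source has $Y<0$. The set $\{e\mid W_e\subseteq\{0\}\}$ is $\Pi^0_1$-hard: given a machine, enumerate the number $1$ if and when it halts.
\end{proof}

\section{Loops of Degree One with Preconditions}
\label{sec:one}

We now show that the degree in Theorem~\ref{thm:two} cannot be lowered.

\begin{theorem}\label{thm:one}
For affine loops of degree at most one, with arbitrary polyhedral preconditions, \linrfz\ and \linrfq\ are decidable. So are the corresponding verification problems.
\end{theorem}

The proof replaces the set of reachable transitions by finitely many polynomial curves. The coefficients of an \lrf\ then have to make finitely many univariate polynomials non-negative on $\nats$. We begin by showing that requirements of this kind can be solved.

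\subsection{Non-negative polynomials with unknown coefficients}

\begin{lemma}\label{lem:solve}
Let $\Lambda$ be a finite system of non-strict linear inequalities in a vector $\lambda$ of unknowns. Let $\mathcal F$ be a finite set of polynomials $p(k;\lambda)$ that are affine in $\lambda$. Assume that all coefficients are integers. It is decidable whether some integer vector $\lambda$ satisfies $\Lambda$ and
\[
p(k;\lambda)\ge0\qquad\text{for all $p\in\mathcal F$ and $k\in\nats$}.
\]
The same holds for rational $\lambda$.
\end{lemma}

\begin{proof}
The rational case reduces to the integer case: introduce a common denominator $h\ge1$ as a new unknown, and multiply all constraints by it. For the integer case we use induction on $|\mathcal F|$. If $\mathcal F$ is empty, the problem is integer programming.

Write $p^\circ(k;\lambda)=p(k;\lambda)-p(k;0)$. Let $\pi$ be the linear map that sends $\lambda$ to the list of all coefficients of the univariate polynomials $p^\circ(\cdot\,;\lambda)$, for $p\in\mathcal F$. Let $\mathcal P_j$ be the real polyhedron defined by $\Lambda$ and the constraints with $k\le j$. Let $\mathcal C_j$ be the cone obtained by dropping the constant terms from these inequalities, and put $\mathcal C=\bigcap_j\mathcal C_j$. We search in parallel for
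\begin{itemize}
\item[(i)] an index $j$ with $\pi(\mathcal C_j)=\{0\}$;
\item[(ii)] an integer vector $\lambda^*\in\mathcal C$ with $\pi(\lambda^*)\ne0$.
\end{itemize}
A candidate for (i) is checked by linear programming. A candidate for (ii) can also be checked, since non-negativity of a given polynomial on $\nats$ is decidable using a bound on its roots.

\emph{One of the searches succeeds.} Suppose first that $\pi(\mathcal C)=\{0\}$. The sets $\pi(\mathcal C_j)$ form a decreasing sequence of polyhedral, hence closed, cones. Their intersection is $\pi(\mathcal C)$, because whether a vector of $\mathcal C_0$ belongs to $\mathcal C_j$ depends only on its image under $\pi$. By compactness, one of these cones misses the unit sphere. So search (i) succeeds.

Otherwise, take a real $\bar\lambda\in\mathcal C$ with $\pi(\bar\lambda)\ne0$. Let $V$ be the common kernel of all rational linear forms that vanish at $\bar\lambda$. We claim that $\mathcal C$ contains a neighbourhood of $\bar\lambda$ in $V$. If $p^\circ(\cdot\,;\bar\lambda)$ is the zero polynomial, then so is $p^\circ(\cdot\,;\lambda)$ for every $\lambda\in V$. If it is not, then for $\lambda\in V$ near $\bar\lambda$ the polynomial $p^\circ(\cdot\,;\lambda)$ has the same degree, bounded coefficients, and a positive leading coefficient bounded away from zero. So it is positive for all $k$ beyond a bound independent of $\lambda$. Only finitely many of the inequalities defining $\mathcal C$ remain. Each of them either is strict at $\bar\lambda$ or holds with equality on all of $V$. This proves the claim. Rational points are dense in $V$, so $\mathcal C$ contains a rational point with non-zero image under $\pi$. Scaling it shows that search (ii) succeeds.

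\emph{If (i) succeeds,} then $\pi(\mathcal P_j)$ is bounded, since $\mathcal P_j$ is either empty or the sum of a polytope and $\mathcal C_j$. Linear programming thus gives a finite list of candidates for the value of $\pi$ at an integer solution. Each candidate $\vec c$ determines all the polynomials $p(\cdot\,;\lambda)$. We check whether these are non-negative on $\nats$, and whether $\Lambda\wedge\pi(\lambda)=\vec c$ has an integer solution.

\emph{If (ii) succeeds,} we can compute $p\in\mathcal F$ and $k_0$ such that $p^\circ(k;\lambda^*)>0$ for all $k\ge k_0$. Relax the requirement on this $p$ to
\[
p(k;\lambda)\ge0\quad\text{for all $k<k_0$ and for all sufficiently large $k$}.
\]
This does not change solvability. Indeed, a solution $\lambda$ of the relaxed problem violates the original requirement at finitely many $k$, all at least $k_0$. Adding a large integer multiple of $\lambda^*$ repairs these violations, and it preserves all other constraints because $\lambda^*\in\mathcal C$.

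A polynomial with integer coefficients is non-negative for all large $k$ if and only if it is zero or its leading coefficient is at least $1$. For $p(\cdot\,;\lambda)$, this is a finite disjunction of linear systems in $\lambda$. We have therefore reduced the problem to finitely many instances with the smaller set $\mathcal F\setminus\{p\}$.
\end{proof}

\subsection{Integer programs with one parameter}

The next lemma is an effective form of a known result on parametric integer hulls~\cite{CW13,Shen18}. We include a proof, which uses the base-$n$ expansion of Chen, Li and Sam~\cite{CLS12}. A \emph{curve} is a map $k\mapsto(\nu(k),\vec w(k))$ on $\nats$ whose coordinates are polynomials with integer coefficients.

\begin{lemma}\label{lem:curves}
Consider a finite system of linear inequalities in a vector $\vec w$, with coefficients and constant terms in $\ints[n]$. Suppose that it includes the bounds $-n^r\le w_i\le n^r$ for all $i$. Let $\Sol_n$ be its set of integer solutions at a given $n\ge2$. One can compute finitely many curves such that
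\begin{enumerate}
\item[(a)] on each curve, $\nu(k)\ge2$ and $\vec w(k)\in\Sol_{\nu(k)}$ for all $k\in\nats$;
\item[(b)] for $n\ge2$, each element of $\Sol_n$ is a convex combination of points $\vec w(k)$ of these curves with $\nu(k)=n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Introduce a non-negative integer slack for each inequality. One of the slacks is $w_i+n^r$, so we can eliminate $\vec w$. This leaves linear equations in the slacks, with coefficients in $\ints[n]$. The slacks of a solution are polynomially bounded, so we can compute $r'$ such that they are less than $n^{r'}$ for all $n\ge2$. Write each slack with $r'$ digits in base $n$, and let $\xi$ be the vector of all digits. Then $\vec w$ is an integer polynomial in $(n,\xi)$, and it is affine in $\xi$ for fixed $n$.

Each equation now has the form $\sum_{j=0}^Jn^jL_j(\xi)=0$, where the $L_j$ are affine with constant integer coefficients. It holds if and only if there are integer carries $c_0,\dots,c_{J+1}$ with
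\[
c_0=c_{J+1}=0,\qquad L_j(\xi)+c_j=nc_{j+1}\quad(0\le j\le J).
\]
The digits lie between $0$ and $n-1$, so $|L_j(\xi)|\le Kn$ for a computable constant $K$. By induction on $j$, using $n\ge2$, we get $|c_j|\le2K$. Hence there are only finitely many choices of carries for all the equations together.

Once the carries are fixed, the conditions on $(n,\xi)$, including $n\ge2$ and the ranges of the digits, are linear with constant coefficients. By Ginsburg and Spanier~\cite{GS66}, the set of non-negative integer solutions of such a system is, effectively, a finite union of sets
\[
\{\vec b+k_1\vec p_1+\dots+k_m\vec p_m\mid k_1,\dots,k_m\in\nats\},
\]
where $\vec b$ and the $\vec p_i$ are non-negative integer vectors and $\vec p_i\ne0$. The $n$-coordinate of each $\vec p_i$ is positive, since the digits are bounded by $n$. Splitting each $k_i$ into residue classes replaces $\vec p_i$ by a multiple of itself, at the cost of having finitely many more sets. We may therefore assume that, within each set, all the $\vec p_i$ have the same $n$-coordinate.

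Consider a point $\vec b+\sum_ik_i\vec p_i$, and let $k=\sum_ik_i$. If $k=0$, the point is $\vec b$. Otherwise, it is the convex combination, with weights $k_i/k$, of the points $\vec b+k\vec p_i$, and all of these have the same $n$-coordinate as the given point. So take the constant maps $k\mapsto\vec b$ and the progressions $k\mapsto\vec b+k\vec p_i$, and compose them with the map $(n,\xi)\mapsto(n,\vec w)$. The resulting curves satisfy (a) and (b).
\end{proof}

\subsection{Application to the LRF problem}

We use the following standard bound~\cite[Theorem~17.1]{Schrijver86}. Let $M\vec w\le\vec m$ be an integer system in $q$ unknowns, and let $\Delta\ge1$ bound the absolute values of the subdeterminants of $(M\ \vec m)$. If the system has an integer solution, then the convex hull of its integer solutions equals $\mathrm{conv}(V_1)+\mathrm{cone}(V_2)$, for finite sets $V_1,V_2$ of integer vectors whose entries are at most $(q+1)\Delta$ in absolute value.

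\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\sigma$ be such that all orbits are linear from step $\sigma$ on. We first divide the reachable transitions into finitely many \emph{families}. A family is given by a system $M(n)\vec w\le\vec m(n)$ and a matrix $T(n)$, all with entries in $\ints[n]$. Its transitions are the vectors $T(n)\vec w$, where $n\ge2$ and $\vec w$ is a \emph{solution at $n$}, meaning a solution of the system over the domain of the loop.

For each $j\le\sigma+1$, one family describes the transitions $(\vec x_j,\vec x_{j+1})$. Here $\vec w=(\vec x_0,\dots,\vec x_{j+1})$, the system says that $\vec w$ is a computation, and nothing depends on $n$.

One more family describes all later transitions. Let $\vec w=(\vec x_0,\dots,\vec x_{\sigma+1})$ and $\vec d=\vec x_{\sigma+1}-\vec x_\sigma$. The system says that $\vec w$ is a computation and that $\vec x_\sigma+n\vec d$ satisfies the guard. The transition is
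\[
T(n)\vec w=\bigl(\vec x_\sigma+n\vec d,\ \vec x_\sigma+(n+1)\vec d\bigr).
\]
This description is exact. The states between $\vec x_\sigma$ and $\vec x_\sigma+n\vec d$ satisfy the guard by convexity, and they are integer vectors whenever $\vec w$ is.

Let $\lambda$ be the vector of coefficients of $\rho$, including its constant term. On a given family, each of the requirements \eqref{eq:lrf1} and \eqref{eq:lrf2} has the form
\begin{equation}\label{eq:req}
\varphi(n,\vec w,1;\lambda)\ge0\qquad\text{for all $n\ge2$ and all solutions $\vec w$ at $n$},
\end{equation}
where $\varphi(n,\vec w,h;\lambda)$ is an integer polynomial that is homogeneous linear in $(\vec w,h)$ and affine in $\lambda$.

Next we pass to bounded integer vectors. Call an integer pair $(\vec w,h)$ \emph{admissible at $n$} if
\[
M(n)\vec w\le h\,\vec m(n),\qquad h\ge0,
\]
all its entries are at most $n^r$ in absolute value, and, in the case of an integer loop, $h\le1$. We can compute $r$ such that, for every $n\ge2$ and every solution $\vec w$ at $n$, the pair $(\vec w,1)$ is a non-negative combination of admissible pairs. For an integer loop, apply the bound quoted above to $M(n)\vec w\le\vec m(n)$, and give the elements of $V_1$ the coordinate $h=1$ and those of $V_2$ the coordinate $h=0$. For a rational loop, apply it to the displayed cone in $(\vec w,h)$, which is the convex hull of its integer points. In both cases the subdeterminants are explicit polynomials in $n$, which gives $r$.

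Let $\Sol_n$ be the set of tuples $(\vec w,h,\tilde{\vec w},\tilde h)$ in which both pairs are admissible at $n$ and $\tilde h\ge1$. The second pair certifies that a solution at $n$ exists. We claim that \eqref{eq:req} is equivalent to
\begin{equation}\label{eq:req2}
\varphi(n,\vec w,h;\lambda)\ge0\qquad\text{for all $n\ge2$ and all }(\vec w,h,\tilde{\vec w},\tilde h)\in\Sol_n .
\end{equation}

Assume \eqref{eq:req}, and take a tuple in $\Sol_n$. If $h>0$, then $\vec w/h$ is a solution at $n$, and \eqref{eq:req2} follows by homogeneity. If $h=0$, then $\tilde{\vec w}/\tilde h+j\vec w$ is a solution at $n$ for every $j\in\nats$, and \eqref{eq:req2} follows by letting $j$ grow.

Conversely, assume \eqref{eq:req2}, and let $\vec w$ be a solution at $n$. Write $(\vec w,1)$ as a non-negative combination of admissible pairs. One of these has a positive last entry and can serve as $(\tilde{\vec w},\tilde h)$. So $\varphi$ is non-negative on all of these pairs, and hence on $(\vec w,1)$. This proves the claim.

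Now apply Lemma~\ref{lem:curves} to $\Sol_n$. For fixed $n$ and $\lambda$, the inequality in \eqref{eq:req2} is preserved by convex combinations. So \eqref{eq:req2} holds if and only if, on each of the finitely many curves,
\[
\varphi\bigl(\nu(k),\vec w(k),h(k);\lambda\bigr)\ge0\qquad\text{for all }k\in\nats .
\]
Collect these polynomials over all families and both requirements. Then $\rho$ is an \lrf\ if and only if all of them are non-negative on $\nats$. For a given $\lambda$ this can be checked directly, and Lemma~\ref{lem:solve} decides whether a suitable rational $\lambda$ exists.
\end{proof}

\subsection{Ranking versus termination}

The jump in complexity between degrees one and two does not occur for termination.

\begin{corol}\label{cor:term}
For affine loops of any finite degree, with arbitrary polyhedral preconditions, termination is decidable over the integers and over the rationals.
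\end{corol}

\begin{proof}
Suppose that the orbits are polynomial of degree at most $d$ from step $\sigma$ on. Take $\vec x_0,\dots,\vec x_{\sigma+d}$ as unknowns, constrained to form a computation. By Newton's interpolation formula,
\[
\vec x_{\sigma+k}=\sum_{j=0}^d\binom kj\sum_{i=0}^j(-1)^{j-i}\binom ji\vec x_{\sigma+i}\qquad(k\in\nats),
\]
and these vectors are integral if the unknowns are. An infinite computation exists if and only if the unknowns can be chosen so that all these vectors satisfy the guard. After multiplication by $d!$, this is an instance of Lemma~\ref{lem:solve}.
\end{proof}

For affine loops of degree two, the existence of an \lrf\ is therefore strictly harder than termination. It is also strictly harder than the reachability of a state or of a polyhedron. Those problems are recursively enumerable, so they reduce to every $\Sigma^0_2$-complete problem, whereas no $\Sigma^0_2$-complete problem is decidable with a recursively enumerable oracle.

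\section{Related work}

The problem, the notion of partially-specified input, and the questions about affine updates and about a fixed number of variables all come from Ben-Amram~\cite{BA14}. So do the devices of adding a variable $Y$ as the intended ranking function and a counter $R$ that forces termination. The survey~\cite{BGOW26} covers the wider area.

The closest result is that of Zhao, Zhao and Gan~\cite{ZZG26}, to whom the $\Sigma^0_2$-completeness of the general rational problem is due. Our comparison is with their theorem as summarized in the introduction of their paper, where it is stated for linear-constraint loops with a polyhedral initial set. We have not examined the companion notes mentioned there. What Theorems~\ref{thm:two} and~\ref{thm:one} add to that statement is hardness for one terminating affine loop, over both domains, and the exact threshold in the degree. The same authors, and also Karimov, Ouaknine and Worrell~\cite{KOW26}, prove that termination of non-deterministic integer linear-constraint loops is undecidable. Those termination proofs encode a control graph by integer selector variables, which an affine update cannot manipulate in the same way. Our proofs do not use these results.

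Karimov, Kelmendi, Ouaknine and Worrell~\cite{KKOW24} reduce Hilbert's tenth problem to a question on linear dynamical systems, using an algebraic initial set and several visits to a hyperplane. Here all constraints are linear, and a single time encodes the entire Diophantine solution. Decoding one integer into a tuple by means of the floor function also underlies the undecidability results for generalised polynomials in~\cite{AK22}. The excess over a square is a classical coding device in recursion theory. The proof of Lemma~\ref{lem:sqrt} is an explicit complementary-slackness argument from linear programming, and the score $h$ is an exact penalty function in the sense of optimization.

On the positive side, linear Diophantine systems with one parameter were shown decidable, and applied to counter automata, by Bozga, Iosif and Lakhnech~\cite{BIL09}. The structure of their solution sets is studied in~\cite{CLS12,CW13,Shen18}. Replacing non-negativity by eventual non-negativity, as in Lemma~\ref{lem:solve}, is familiar from termination analysis without preconditions~\cite{Braverman06,FG19}. There it is justified by starting the computation later. A precondition rules this out, and we move along a recession direction instead.

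\section{Concluding Remarks}

For affine loops with eventually polynomial orbits, the degree determines whether the linear-ranking problem with preconditions is decidable. Over both the integers and the rationals, the problem is decidable when the degree is at most one, and it is $\Sigma^0_2$-complete as soon as degree two is allowed.

Several questions remain. We give no complexity bound for degree one, since the algorithm of Lemma~\ref{lem:solve} contains an unbounded search. The loop $\mathcal L$ is derived from a universal polynomial and has very many variables, and we do not know how few would suffice. Its update is not invertible, because of the one-step delay, and we have not settled the case of invertible updates of degree two. Our reduction also needs unspecified inputs, so it says nothing about an affine loop with a single initial state.

Finally, the hardness proved here is specific to linear ranking functions. The variable $R$ ranks every transition of a computation of $\mathcal L$ except possibly the first, so termination of $\mathcal L$ is easy to prove by slightly more liberal means. It would be interesting to find the corresponding threshold for lexicographic and multiphase ranking functions with preconditions.

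\end{document}
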